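\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newcommand{\cost}{\mathcal{H}}
\newcommand{\code}{\mathcal{C}}
\newcommand{\alg}[1]{\textsc{#1}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{Erasure Quantization And Decoding At The Optimal Scaling
Exponent Using Circuits Of Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the number of logic gates needed to reach the Shannon limit in
binary erasure quantization (BEQ) and in its dual, coding for the binary
erasure channel (BEC). For every erasure probability and block length
$n$, we show that there is a linear code with rate within
$n^{-1/2+o(1)}$ of the rate-distortion function whose quantizer and
reconstruction map are Boolean circuits with at most $Cn$ gates. The
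distortion on a memoryless source is zero with probability at least
$1-1/n$. The constant $C$ is absolute, so it does not grow as the gap
closes. The dual code achieves the same bounds on the BEC for a uniformly
random message, and a variant of the quantizer attains the optimal
second-order rate. The main tool is a source coding theorem for
computation. Any circuit can be evaluated on sufficiently many
independent, identically distributed inputs, with small error
probability, at a cost per sample proportional to its number of inputs
and outputs plus the total entropy entering its gates. Our circuits are
obtained by existence arguments and the constants are very large.
\end{abstract}

\section{Introduction}

Martinian and Yedidia \cite{MY} showed that codes on graphs can reach the
Shannon limit of a lossy compression problem. They dualized capacity
achieving codes for the binary erasure channel (BEC) and obtained an
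algorithm for binary erasure quantization (BEQ) which peels the graph and
then assigns variables in reverse order. Its running time is $O(nd)$ for
block length $n$ and maximum degree $d$. This leaves open whether
approaching the limit must cost anything in computation. The degree $d$
grows as the gap to the limit closes, and the running time charges one
step for a memory access whose address depends on the source. A Boolean
circuit has no such operation and must pay for moving the data.

Later work offers several tradeoffs. Pfister, Sason, and Urbanke
\cite{PSU} approach the capacity of the BEC with a bounded number of
graph edges per bit. Their decoder still follows a schedule which depends
on the erasures, and unrolling it into a circuit multiplies its size by
the number of iterations. Polar codes \cite{Arikan,KU} have a fixed
schedule and give circuits of size $O(n\log n)$ for both erasure
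problems. With large kernels their gap to the limit is $n^{-\rho}$ for
any fixed $\rho<1/2$ \cite{FHMV}, where $1/2$ is the best exponent that
any code can have. Wang and Duursma \cite{WD} pruned polar codes to
complexity $O(n\log\log n)$ with gap $n^{-1/5}$, and Wang \cite{Wang}
combined this complexity with any fixed $\rho<1/2$. The results of
\cite{Wang} cover general memoryless channels, but even for erasures
$O(n\log\log n)$ is the smallest published circuit size with a vanishing
gap that we know of.

We show that for erasures the optimal order of circuit size and the
optimal exponent can be had together: $O(n)$ gates, with an absolute
constant, suffice for a gap of $n^{-1/2+o(1)}$.
Section~\ref{sec:model} sets out the model. In Section~\ref{sec:codes} we
first show that a gate may be charged for the entropy of its inputs
alone. We then build codes whose gates see a bounded total entropy per
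symbol. Section~\ref{sec:remarks} discusses what remains open, and
Appendix~\ref{app} contains the proofs.

\section{Quantization Model}
\label{sec:model}

Logarithms are to base 2 and $h$ is the binary entropy function. Codes
and matrices are binary. Constants implied by $O(\cdot)$ are absolute
unless we say otherwise.

\subsection{Binary Erasure Quantization}

The source has $n$ independent symbols. Each equals $*$ with probability
$e$ and is otherwise a fair bit. We write $U$ for the number of unerased
symbols. A $k$-bit quantizer maps the source to $k$ bits, from which a
word in $\{0,1\}^n$ is reconstructed. The quantizer \emph{fails} unless
this word agrees with every unerased symbol. The rate-distortion function
at zero distortion is $1-e$ \cite{MY}. The dual problem is communication
over a BEC with erasure probability $1-e$, whose capacity is $e$.

\subsection{Circuits and Their Entropy}

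A circuit is an acyclic network of two-input Boolean gates with
unrestricted fan-out. A source or channel symbol is presented as an
erasure flag and a value bit, the latter being 0 for an erasure. A
circuit may depend on $n$ and $e$.

The \emph{wires} of a circuit are its inputs and its gate outputs. When
the input is random, the \emph{activity} of a wire $w$ is
$p_w=\min(\Pr[w=0],\Pr[w=1])$. For a gate $g$, let $p_g$ be the larger
activity of its two input wires. The \emph{entropy cost} of a circuit $K$
is
\begin{equation}
\cost(K)=\#\text{inputs}+\#\text{outputs}+\sum_{g}h(p_g).
\end{equation}
The term $h(p_g)$ is within a factor of two of the joint entropy of the
bits entering $g$.

\section{Circuits For Erasure Quantization}
\label{sec:codes}

An iterative algorithm can be fast because it works only where work
remains. A circuit must contain hardware for every case that might arise,
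and most of that hardware is idle on a typical input. We begin by showing
that independent instances can share it.

\subsection{Idle Gates Are Cheap}

Run a circuit on $M$ independent inputs. The $M$ values of a wire $w$ can
be compressed to about $Mh(p_w)$ bits. Our first theorem says that, up to
a constant factor, the whole computation can be done at this price.

\begin{thrm}
\label{th:entropy}
There are absolute constants $C,c>0$ with the following property. Let $K$
be a circuit with $s$ wires and an arbitrary input distribution, and let
$M$ be a power of two. Then there is a circuit with at most
\[
CM\bigl(\cost(K)+sM^{-c}\bigr)
\]
gates which, given $M$ independent samples of the input, returns the
outputs of $K$ on all of them except with probability at most
$Cs2^{-M^c}$.
\end{thrm}

The difficulty is that a sparse random vector contains dense patches at
many scales. Spending $O(M)$ gates on each scale would give a cost per
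sample which grows as the error probability falls. We instead hash the
vector into tables of rapidly decreasing size and peel off each patch in
a table suited to its scale. To write the results back, we treat them as
the unerased symbols of an erasure quantization problem and solve it by
the reverse-order assignment of \cite{MY}.

Several ingredients have earlier sources. The tables are a form of
invertible Bloom lookup table \cite{GM}, with a moment test for isolated
entries as in \cite{Ganguly}. The division of a random set by scale
follows an idea of G\'acs \cite{Gacs}. Savings from evaluating many
instances at once go back to Uhlig \cite{Uhlig}. Related results on
moving sparse data are the compaction circuits of Asharov, Lin, and Shi
\cite{ALS}, which in general carry a factor polynomial in $\log^*n$, and
the multiselection circuits of Holmgren and Rothblum \cite{HR}.

\subsection{Successive Quantization/Decoding and Duality}

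We use the successive cancellation framework of \cite{Arikan,KU}. A
\emph{transform} of size $N$ is an invertible linear map $u=Tx$ with
outputs ordered $u_1,\ldots,u_N$. Given an erasure pattern for $x$, we
call $j$ \emph{forced} if $u_j$ is determined by the unerased symbols and
$u_1,\ldots,u_{j-1}$. Otherwise $j$ is \emph{free}. For independent
erasures of probability $e$, let $e_j$ be the probability that $j$ is
free. The \emph{dual} transform is defined by $x=T^{\top}u$, with its
outputs taken in the opposite order. The duality of erasure patterns in
\cite{MY} takes the following form.

\begin{lemma}
\label{lem:dual}
The number of free indices equals the number of erasures. An index is
free for a transform if and only if it is forced for the dual transform
under the complementary erasure pattern.
\end{lemma}

\begin{table}[htb]
\caption{An algorithm for both quantization and decoding.
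\label{tab:fill}}
\begin{center}
\fbox{\begin{minipage}{0.9\textwidth}\small
\alg{Erasure-Fill}$(T,z)$
\begin{enumerate}\itemsep0pt
\item For each index $j$ in order:
\begin{enumerate}\itemsep0pt
\item if $j$ is forced, set $u_j$ to the value implied by the unerased
symbols of $z$ and the earlier outputs;
\item if $j$ is free, set $u_j=0$.
\end{enumerate}
\item Return $u$.
\end{enumerate}
\end{minipage}}
\end{center}
\end{table}

The output of the algorithm in Table~\ref{tab:fill} always has $T^{-1}u$
equal to $z$ in the unerased positions. Fix a set of indices $F$ and let
\begin{equation}
\label{eq:codes}
\code=\{T^{-1}u: u_j=0\text{ for }j\in F\},\qquad
\code^{\perp}=\{T^{\top}u: u_j=0\text{ for }j\notin F\}.
\end{equation}
If every index in $F$ is free, the algorithm quantizes $z$ with $\code$.
Under the complementary pattern every index in $F$ is then forced for the
dual transform, and the algorithm applied to that transform decodes
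$\code^{\perp}$.

We assemble $T$ from smaller transforms called \emph{kernels}. Initially
all symbols form one \emph{class}, with erasure probability $e$. To
\emph{split} a class with a kernel of size $N$, divide it into blocks of
$N$ symbols and apply the kernel to each block. The $j$th outputs of the
blocks form the $j$th new class. Repeated splitting gives a
\emph{network}, whose final classes are ordered lexicographically.

Once the earlier classes are known, the $j$th output of each block is
either determined or can vary independently of the other blocks. Hence
the $j$th new class again sees independent erasures, now with probability
$e_j$. The dual of a network is the network of dual kernels, with all
erasure probabilities complemented.

A \emph{predictor} for a kernel is a circuit which reports whether each
$j$ is forced and, if so, the forced value. Its inputs are the partly
erased block and the bits $u_i$, and its report on $j$ is wired only to
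those $u_i$ which precede $u_j$. To fill a split class, we fill its new
classes in order, return each result to the predictors, and finally
invert the kernels. Thus \alg{Erasure-Fill} needs one predictor and one
inverse kernel for each block. Every kernel has a predictor with $O(N^4)$
gates, by one Gaussian elimination for each $j$.

\subsection{Sparse and Dense Kernels}

We use three kinds of kernel. The first is Ar\i kan's
$(x_1+x_2,x_2)$. A constant number of layers brings most erasure
probabilities within a small constant $\delta$ of 0 or 1. Bringing them
within $1/n$ takes on the order of $\log\log n$ further layers, which is
the cost paid in \cite{WD}. We replace those layers by a single sparse
kernel, modeled on Spielman's cascade \cite{Spielman}. Its predictor is
large but almost entirely idle.

\begin{lemma}
\label{lem:sparse}
There is an absolute $\delta\in(0,1/2)$ such that for every sufficiently
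large power of two $N$ there is a kernel $T$ of size $N$ with the
following properties.
\begin{enumerate}\itemsep0pt
\item[(i)] $T$, $T^{-1}$, and their transposes can be applied with $O(N)$
gates.
\item[(ii)] If $e\le\delta$, then $e_j\le N2^{-N^{1/4}}$ for all $j>N/4$.
\item[(iii)] $T$ has a predictor with $N^{O(1)}$ gates whose entropy cost
is $O(N)$ whenever the erasures are independent with probability
$e\le\delta$, however the other inputs are distributed. The dual kernel
has such a predictor for $e\ge1-\delta$.
\end{enumerate}
\end{lemma}

These two kernels settle half of the remaining symbols at a bounded
entropy cost per symbol, so repeating them has a convergent total cost.
When few symbols remain we can afford dense kernels of growing size.
Random kernels polarize almost optimally \cite{FHMV}, and the following
elementary version of that fact is enough for us.

\begin{lemma}
\label{lem:dense}
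For every $N$, $e$, and integer $a\ge1$ there is a kernel of size $N$ for
which the following holds with probability at least $1-2^{2-a}$. The
number $r$ of erasures satisfies $|r-Ne|\le\sqrt{Na}$, every $j\le r-a$
is free, and every $j>r+a$ is forced.
\end{lemma}

\subsection{Linear Size Suffices}

Combining the kernels with Theorem~\ref{th:entropy} gives our main
result.

\begin{thrm}
\label{th:main}
There is an absolute constant $C$ such that for every $e\in[0,1]$ and
$n\ge4$ there is a linear code $\code$ of length $n$ with
\[
\dim\code\le(1-e)n+\sqrt n\,2^{C(\log\log n)^2}
\]
and with the following properties.
\begin{enumerate}\itemsep0pt
\item[(a)] $\code$ has a $(\dim\code)$-bit quantizer and a reconstruction
circuit, each with at most $Cn$ gates, which fail with probability at
most $1/n$ on the source with erasure probability $e$.
\item[(b)] $\code^{\perp}$ has an encoder and a decoder, each with at
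most $Cn$ gates, whose block error probability for a uniformly random
message is at most $1/n$ on the BEC with erasure probability $1-e$.
\end{enumerate}
\end{thrm}

A quantizer sees the erasure pattern before it writes its output. By
passing on a little of this information it can come closer still to the
best possible performance.

\begin{thrm}
\label{th:second}
There is an absolute constant $C$ such that for every $e$, $n\ge4$, and
$k\le n$ there are a $k$-bit quantizer and a (possibly nonlinear)
reconstruction circuit, each with at most $Cn$ gates, which fail with
probability at most
\[
\Pr[U>k-Cn^{0.44}]+1/n.
\]
Every $k$-bit quantizer, whatever its complexity, fails with probability
at least $\Pr[U>k+\log n]-1/n$.
\end{thrm}

The converse is the usual counting bound. It shows that the exponent
$1/2$ in Theorem~\ref{th:main} cannot be reduced for fixed $0<e<1$. Since
$U$ is binomial, the Berry--Esseen theorem gives the following, where $Q$
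is the standard Gaussian tail function.

\begin{corol}
Fix $e,\varepsilon\in(0,1)$. The least number of bits for erasure
quantization with failure probability at most $\varepsilon$ is
\[
(1-e)n+\sqrt{ne(1-e)}\,Q^{-1}(\varepsilon)+O_{e,\varepsilon}(n^{0.44}),
\]
both for unrestricted quantizers and for quantizers and reconstruction
circuits with at most $Cn$ gates.
\end{corol}

\section{Concluding Remarks}
\label{sec:remarks}

For memoryless erasures, the number of gates per symbol need not grow as
the rate approaches the Shannon limit, even when the block length is
nearly as short as information theory allows. The duality between
decoding and quantization enters twice. It turns the sparse kernel for
rare erasures into one for frequent erasures, and it supplies the step
that writes sparse results back in Theorem~\ref{th:entropy}.

Our constants are far too large for practice. We have not bounded the
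depth of the circuits or given an efficient deterministic construction.
The coding theorems are also restricted to erasures.
Theorem~\ref{th:entropy} applies to any circuit, but for other sources
successive cancellation passes likelihoods whose precision must grow as
the gap closes. We do not know whether a bounded number of gates per
symbol can approach the rate-distortion function of a fair binary source
under Hamming distortion.

\appendix
\section{Proofs}
\label{app}

We use the following standard expansion estimate twice.

\begin{lemma}
\label{lem:expand}
Let $d\ge4$, let $b$ divide $N$, and let $N\ge(4db)^6$. There are $d$
partitions of $\{1,\ldots,N\}$ into parts of size $b$ such that every
nonempty set of $t\le\sqrt N$ elements meets more than $(d-3)t$ parts in
total.
\end{lemma}

\begin{proof}
Choose the partitions independently and uniformly. For a fixed set of
size $t$, reveal the part containing each element in each partition. Each
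of these $dt$ steps repeats a part with conditional probability at most
$tb/(N-t)\le2b/\sqrt N$. The probability of at least $3t$ repeats is thus
at most $\binom{dt}{3t}(2b/\sqrt N)^{3t}\le(2db/\sqrt N)^{3t}$. A union
bound over sets gives
$\sum_{t\ge1}((2db)^3/\sqrt N)^t\le\sum_{t\ge1}8^{-t}<1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:entropy}]
We may assume that $M$ exceeds any fixed constant, since otherwise $M$
copies of $K$ suffice. By complementing wires, at a cost of one gate per
input and output, we may assume that $\Pr[w=1]=p_w$ for every wire. A
gate with $p_g\le1/8$ then maps $(0,0)$ to 0, and its output has activity
at most $2p_g$.

Steps 1--7 prove a weak form of the theorem in which $h(p_g)$ is replaced
by $p_g^{\gamma}$ for an absolute $\gamma>0$. Step 8 deduces the stated
form.

\step{Step 1: Partitions.}
Put $D_0=B_0=1$, and for $j\ge1$ put
\[
D_j=2^{2^{j+1}},\qquad d_j=D_j/D_{j-1},\qquad B_j=D_j^9,\qquad b_j=d_j^9.
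\]
The sequence $d_j=16,16,256,\ldots$ is nondecreasing and
$\prod_j(1-3/d_j)>1/2$. Let $J\ge2$ be the largest integer with
$B_J^{20}\le M$. Then $D_J>M^{1/360}$.

Arrange the $M$ samples as the \emph{points} of an array with $B_J$ rows.
We build a tree of partitions of the columns into \emph{buckets}. The
root is the partition into single columns. For $1\le j\le J$, a partition
at depth $j-1$ has $d_j$ children, formed by merging its buckets $b_j$ at
a time according to Lemma~\ref{lem:expand}. The lemma applies because
every partition has at least $B_J^{18}$ buckets. At depth $j$ there are
$D_j$ partitions, with buckets of size $B_j$. They have the following
property.
\begin{quote}
(P) Let $\pi$ have depth $i\le j$, and let $Y$ be a nonempty set of at
most $B_J^2$ buckets of $\pi$. Then some bucket of a depth-$j$ descendant
of $\pi$ contains exactly one member of $Y$.
\end{quote}
Indeed, applying the expansion bound at each depth shows that $Y$ meets
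more than $\frac12|Y|D_j/D_i$ buckets of the $D_j/D_i$ descendants. These
buckets cannot all contain two members of $Y$.

A \emph{cell} of a partition is one of its buckets in one row. At depth
$j$, divide the rows into \emph{bands} of $B_j$ consecutive rows. A
\emph{site} is a depth-$j$ bucket in all the rows of one band.

\step{Step 2: Tables.}
Fix a base partition $\pi$ of depth $i$, and call its cells \emph{items}.
Give each item a weight $w\in\{0,1,2,3\}$ and a payload $y$. The payload
is an integer vector, zero when $w=0$, whose total bit length is
polynomial in $\log D_{i+1}$. An item is \emph{live} if $w>0$.

Within a cell of a depth-$j$ descendant of $\pi$, an item has an address
$\alpha=(\alpha_{i+1},\ldots,\alpha_j)$. Here $0\le\alpha_q<b_q$ is the
index of its depth-$(q-1)$ bucket within its depth-$q$ bucket, along the
path from $\pi$ to that descendant. The \emph{depth-$j$ table} has one
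entry for each such cell, namely the integer sum
\[
\sum(w,\;w\alpha,\;w\alpha^2,\;y)
\]
over the items in the cell, with squares taken componentwise.

By the equality case of the Cauchy--Schwarz inequality, a cell contains
exactly one live item if and only if $\sum w>0$ and
$(\sum w)(\sum w\alpha_q^2)=(\sum w\alpha_q)^2$ for all $q$. The entry
then reveals the address, weight, and payload of that item. Entries have
length polynomial in $\log D_j$, so each operation on them takes $O(D_j)$
gates. The depth-$j$ table can be computed from the depth-$(j-1)$ table
with $O(MD_j^2/B_{j-1})$ gates.

For $x\in\{0,1\}^M$, let $R_j(x)$ be the depth-$j$ table with the root as
base, weights $x$, and no payload. Thus $R_0(x)=x$, and $R_j$ is additive
over the integers.

\step{Step 3: Peeling.}
Consider a depth-$j$ table with base $\pi$. The \emph{leader} of a site
is the first row, if any, in which it contains a live item. A live item
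is \emph{ready} if its row leads every site containing it and it is the
only live item in one of its cells. The first such cell is its
\emph{pivot}. A \emph{round} removes all ready items and updates the
table.

To implement a round, each site selects the index and entry of its
leader. We provide one processor for each pair of a band and a bucket of
$\pi$, wired to the at most $D_j$ sites containing that pair. The
processor checks that these sites have a common leader, and that one of
their entries shows a single live item at the processor's own address.
This identifies exactly the ready items, at most one per processor. Each
processor sends its item's contributions to its sites. Each site
subtracts their sum from the entry of its leader.

There are at most $M/B_j$ processors and $MD_j/B_j$ cells, so a round
takes $O(MD_j^2/B_j)$ gates. \emph{Stage $j$} consists of forming the
depth-$j$ table and running $b_jD_j$ rounds. Even when it is run for
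$D_j$ different bases, it costs
\begin{equation}
\label{eq:stage}
O(MD_j^4/B_{j-1})=O(M/D_{j-1}),
\end{equation}
since $D_j=D_{j-1}^2$ for $j\ge2$. It makes the following progress.
\begin{quote}
(Q) If a set $Y$ of at most $b_jD_j$ live items shares no depth-$j$ site
with any other live item, then stage $j$ removes all of $Y$.
\end{quote}
To see this, take the first row containing a remaining item of $Y$. This
row leads every site containing an item of $Y$ from that row. By (P), one
of these items is alone in a cell, and so it is ready. Thus every round
removes an item of $Y$ until none is left.

\step{Step 4: Scattered sets.}
Two points are \emph{$j$-close} if they are joined by at most three
steps, each within a site of some depth-$j$ partition. Points which are
$j$-close are also $(j+1)$-close. A point is $j$-close to at most
$(D_jB_j^2)^3=D_j^{57}$ points.

For $1\le\ell\le J$, call a set of points \emph{$\ell$-scattered} if it
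can be partitioned into clusters, each with a level in
$\{\ell,\ldots,J\}$, as follows. A cluster of level $j$ has at most $D_j$
points, and none of them is $j$-close to a point in another cluster of
level at least $j$. The property is preserved by passing to a subset or
decreasing $\ell$.

We claim that there is an absolute $\kappa\ge1$ for which the following
holds. If each point belongs to $S$ independently with probability
$p\le D_\ell^{-\kappa}$, then
\begin{equation}
\label{eq:scatter}
\Pr[S\text{ is not $\ell$-scattered}]\le M2^{-D_J}.
\end{equation}
For $j=\ell,\ldots,J$ in turn, form the components of the remaining
points under $j$-closeness. Remove those of size at most $D_j$ as
clusters of level $j$. If any points survive, they contain a component
$X$ under $J$-closeness with $t>D_J$ points. For each $j$, the set $X$ is
a union of components under $j$-closeness, each of size more than $D_j$.
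Join these components in increasing order of $j$. This gives a spanning
tree of $X$ with edges labeled in $\{\ell,\ldots,J\}$. An edge labeled
$j$ joins $j$-close points, and for $j>\ell$ fewer than $t/D_{j-1}$ edges
have label $j$.

Give an edge labeled $j$ the weight $q_j=2^{-j}D_j^{-57}$, and give a
tree the product of its edge weights. There are at most $4^t$ rooted
plane trees on $t$ vertices and $M$ choices of root. The choices of label
and endpoint for each new edge have total weight at most 1. Hence all
labeled trees on $t$ points have total weight at most $M4^t$. The tree of
$X$ has weight at least
\[
q_\ell^{\,t}\prod_{j>\ell}q_j^{\,t/D_{j-1}}\ge(c_0q_\ell)^t
\]
for an absolute $c_0>0$, because $\sum_j\log(1/q_j)/D_{j-1}$ converges.
There are therefore at most $M(4/(c_0q_\ell))^t$ possible sets $X$ of
size $t$. Each lies in $S$ with probability $p^t$. Choose $\kappa$ so
that $D_\ell^{-\kappa}\le c_0q_\ell/8$ for all $\ell\ge1$. Summing over
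$t>D_J$ proves \eqref{eq:scatter}.

\step{Step 5: Lowering a table.}
Suppose that the support of $x$ is $(i+1)$-scattered. We compute $R_i(x)$
from $R_{i+1}(x)$ with $O(M/D_i)$ gates.

Treat each depth-$i$ partition $\pi$ as a base. Give an item weight 1 if
the cell containing it in the first child of $\pi$ meets the support of
$x$, and weight 0 otherwise. These weights can be read from $R_{i+1}(x)$.
Let the payload of an item be its unknown entry in $R_i(x)$, which is
zero if its weight is zero. The sums of these payloads over cells of the
children of $\pi$ are part of $R_{i+1}(x)$. We can therefore form the
depth-$(i+1)$ table and run stages $i+1,\ldots,J$.

For the analysis, assign each live item to a point of the support in the
same cell of the first child. A point receives at most $b_{i+1}$ items.
If two items share a depth-$j$ site, with $j>i$, then their points are
$j$-close. Suppose the items of all clusters of level below $j$ have been
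removed before stage $j$. Then (Q) applies to the remaining items of each
cluster of level $j$. By induction every live item is removed, and the
processor which removes it learns its payload.

It remains to deliver each payload to the output position of its item.
Place a bit string on each cell of the depth-$J$ descendants of $\pi$,
initially zero. The \emph{reading} of an item is the XOR of the strings
on the cells containing it. Go through the rounds in reverse order. For
each item removed in the current round, XOR its payload and its present
reading into the string on its pivot. This pivot contains no other item
which was live at the start of that round. By induction, every item which
was live at the start of the round now reads its own payload. The cells
involved are those of the leaders in that round, so the same sites and
processors perform this operation at the same order of cost.

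After undoing the rounds of stage $j$, give each cell at depth $j-1$ the
XOR of the strings on the $d_j$ cells containing it in the children of
its partition. This preserves all readings. At depth $i$ each item of
weight 1 holds its payload, and we output zero for the other items. By
\eqref{eq:stage}, the total cost over all $\pi$ is
$\sum_{j>i}O(M/D_{j-1})=O(M/D_i)$.

\step{Step 6: Applying a gate to tables.}
Let $f(0,0)=0$, and suppose that the union of the supports of $x$ and
$x'$ is $\ell$-scattered. We compute $R_\ell(f(x,x'))$ from $R_\ell(x)$
and $R_\ell(x')$ with $O(M/D_{\ell-1})$ gates, where $f$ acts pointwise.

Use the root as base, with weights $x+2x'$. The depth-$\ell$ table is
$R_\ell(x)+2R_\ell(x')$. Run stages $\ell,\ldots,J$. By (Q), the points
remaining after stage $j$ belong to clusters of level greater than $j$.
Let $v_j$ be $f(x,x')$ restricted to the points removed in stage $j$. A
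processor which removes a point learns both input bits from its weight,
so we can accumulate $R_j(v_j)$ during the stage. For $j<J$ the support
of $v_{j+1}+\cdots+v_J$ is $(j+1)$-scattered. Working down from $j=J-1$
to $j=\ell$, lower its table by Step 5 and add $R_j(v_j)$. The result is
$R_\ell(f(x,x'))$, and the costs sum to $O(M/D_{\ell-1})$.

\step{Step 7: The weak form.}
Give a wire $w$ the largest level $\ell\in\{1,\ldots,J\}$ for which
$2p_w\le D_\ell^{-\kappa}$, or level 0 if there is none. Represent its
$M$ values by their table at that depth. Converting an input or output
costs $O(M)$ gates.

For a gate $g$, let $\ell$ be the smaller level of its two inputs. Lower
both inputs to depth $\ell$. Apply the gate directly if $\ell=0$ and by
Step 6 otherwise. Then convert the result to the level of the output
wire, which is at least $\ell-1$. With $\ell'=\max(\ell-1,0)$, all this
costs $O(M/D_{\ell'})$.

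If $\ell<J$, then $2p_g>D_{\ell+1}^{-\kappa}$ and
$D_{\ell+1}\le256D_{\ell'}^4$. The cost is then $O(Mp_g^\gamma)$ with
$\gamma=1/(4\kappa)$. If $\ell=J$, the cost is $O(M^{1-1/720})$.

The simulation is correct provided that the true support of each wire of
positive level is scattered at that level, and likewise for the union of
the input supports of each gate with $\ell\ge1$. The samples are
independent, so by \eqref{eq:scatter} this fails with probability at most
$2sM2^{-D_J}$. This proves the weak form.

\step{Step 8: From $p^\gamma$ to $h(p)$.}
We build a circuit $K'$ which evaluates $M_1=2^L$ samples of $K$ exactly,
and then apply the weak form to $K'$. By \emph{weak cost} we mean $\cost$
with $p_g^\gamma$ in place of $h(p_g)$.

Give a wire $w$ of $K$ a new level, the largest
$\ell\in\{1,\ldots,L\}$ with $p_w\le2^{-\ell-2}$, or 0 if there is none.
At level $\ell$, divide the samples into windows of size $2^\ell$.
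Represent each window by the sorted list of positions where $w=1$. The
list has $2^\ell$ slots, each with a validity bit and $\ell$ position
bits, and unused slots are zero. Level 0 is the ordinary representation.

We need three operations on lists: joining two adjacent windows,
splitting a window, and applying a gate at a positive level. Let $Z$ be
the greatest length of an input list to one of these operations. When
they are used as in Step 7, each length is binomial with mean at most 1,
so $\Pr[Z\ge t]\le2/t!$. The outputs are zero if $Z=0$. For lists of
length at most $t$, the operation has a circuit $G_t$ with
$O(t^{O(1)}(\ell+1))$ gates.

The indicator $I_t$ of $\{Z\ge t\}$ is the OR of the validity bits in
slot $t$. For a bit $\beta$ in slot $r$, put $\beta_r=\beta$ and
$\beta_t=\beta_{t-1}\wedge I_t$ for $t>r$. Feed the bits $\beta_t$ to
$G_t$, and AND its outputs with $I_t\wedge\neg I_{t+1}$. Finally OR these
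results together in decreasing order of $t$. Every gate associated with
$t$ has inputs which are constant on $\{Z<t-1\}$. The gates of the
operation therefore have weak cost at most
\[
\sum_{t\ge1}O\bigl(t^{O(1)}(\ell+1)\bigr)\bigl(2/(t-1)!\bigr)^\gamma
=O(\ell+1).
\]

Convert between levels as in Step 7. A gate of $K$ whose smaller input
level is $\ell$ then contributes weak cost $O(M_1(\ell+1)2^{-\ell})$. If
$\ell<L$, we have $p_g>2^{-\ell-3}$, so this is $O(M_1h(p_g))$. Each
input or output contributes $O(M_1)$. Thus $K'$ has $sM_1^{O(1)}$ wires
and weak cost
\[
O\bigl(M_1(\cost(K)+s(L+1)2^{-L})\bigr).
\]
Take $L=\lfloor c_1\log M\rfloor$ for a sufficiently small absolute
$c_1>0$. The weak form, applied to $M/M_1$ samples of $K'$, gives the
theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dual}]
Let $E$ be the erased set and let $V=\{Tv:v\text{ is supported on }E\}$.
An index $j$ is free exactly when it is the first nonzero position of
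some vector in $V$. There are $\dim V=|E|$ such positions.

For the dual transform with unerased set $E$, the known linear forms are
$v^\top x=(Tv)^\top u$ with $v$ supported on $E$. The outputs preceding
$u_j$ are now $u_{j+1},\ldots,u_N$. So $j$ is forced exactly when some
vector in $V$ has its first nonzero entry at $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sparse}]
Let $3N/4$ coordinates of $x$ form layer 0. Given a layer with more than
$\sqrt N$ coordinates, apply Lemma~\ref{lem:expand} to it with $d=8$ and
$b=64$. Form the next layer with one new coordinate for each part, so
that it is eight times smaller. Stop at the first layer of size at most
$\sqrt N$. At least $N/7$ coordinates remain. Arrange them in paths of
length at least $\lfloor\sqrt N/7\rfloor$, one attached to each
coordinate of the last layer.

The first $N/4$ outputs of $T$ correspond to the coordinates outside
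layer 0. For a coordinate in a layer, the output is that coordinate plus
the sum of its part in the previous layer. For a coordinate on a path, it
is that coordinate plus its predecessor. The remaining outputs are the
coordinates of layer 0. Up to permutations $T$ is triangular with unit
diagonal. Its rows have weight at most 65 and its columns have weight at
most 9. This proves (i).

Suppose that $x\ne0$ and the first $N/4$ entries of $Tx$ vanish. We claim
that $x$ has weight at least $N^{1/4}$. Layer 0 is nonzero by
triangularity. If a layer other than the last has $0<t<N^{1/4}$ ones,
they meet more than $5t$ parts in the eight partitions. Some part then
contains exactly one of them, so the next layer is nonzero. If the last
layer is nonzero, a whole path consists of ones. The claim follows for
large $N$.

Call two columns adjacent if they have ones in a common row. At most
$A^t$ connected sets of size $t$ contain a given column, where
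$A=4\cdot9\cdot65$. If some $j>N/4$ is free, a vector $x$ as in the claim
is supported on the erasures. Any nonzero restriction of $x$ to a
component of the erased set is again such a vector. So there is an erased
connected set of size $\lceil N^{1/4}\rceil$. This has probability at
most $N(A\delta)^{N^{1/4}}$, which proves (ii) when $A\delta\le1/2$.

For (iii), \emph{mark} the erased columns in the case of $T$ and the
unerased columns in the case of its dual. Marks are independent with
probability at most $\delta$. Say that a set of columns \emph{touches} a
row if $T$ has a one in that row and one of those columns. Each row is
touched by at most one component of the marked set.

Let $x^\circ$ be the block with its erasures replaced by zeros. For $T$,
the possible outputs are $Tx^\circ+Tv$ with $v$ supported on the marks.
For the dual, the constraints are $(T^\top u)_q=x^\circ_q$ for marked
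$q$. Both problems separate over the components. An untouched row $j$ is
forced to $(Tx^\circ)_j$ in the first case and is free in the second. If
$j$ is touched by a component $X$, then $X$ determines whether it is
forced. The forced value is the XOR of a subset, determined by $X$ and
$j$, of the \emph{local bits} of $X$. These are $x_q^\circ$ for $q\in X$,
together with $(Tx^\circ)_i$ and $u_i$ for the rows $i$ touched by $X$.
Only bits $u_i$ preceding $u_j$ occur in this XOR.

Put $r=\log N$. For each connected set $X$ of size at most $r+1$, form a
wire $g_X$ indicating that all of $X$ is marked. Also form the AND of
$g_X$ with each local bit of $X$. For $|X|\ge2$ we do this recursively.
Deleting either of two leaves of a spanning tree gives connected sets
$X'$ and $X''$ with union $X$. Set $g_X=g_{X'}\wedge g_{X''}$, and obtain
each masked local bit by ANDing $g_X$ with its masked copy for $X'$ or
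$X''$.

A set $X$ of size at most $r$ is a component exactly when $g_X=1$ and
$g_Y=0$ for its $O(|X|)$ connected extensions $Y$ by one column. For each
row touched by $X$, compute the flag and the forced value from the masked
local bits, and AND them with this component indicator. For each row, OR
these signals and the indicators over all $X$, in decreasing order of
$|X|$.

A set of size $t$ accounts for $O(t^2)$ gates. Each input of these gates
is constant outside an event of probability $O((A\delta)^{t-1})$. For the
final OR gates, this event is that some marked connected set of size $t$
touches the row. Since $h(p)\le2\sqrt p$, the total entropy cost of these
gates is at most
\[
N\sum_{t\ge1}A^t\,O(t^2)\,(A\delta)^{(t-1)/2}=O(N)
\]
when $\delta$ is small enough.

It remains to handle larger components. Let $g$ be the OR of all $g_X$
with $|X|=r+1$, so that $\Pr[g=1]\le N(A\delta)^{r+1}$. AND every input
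with $g$ and feed the results to a predictor with $O(N^4)$ gates. This
predictor and the computation of $g$ use $N^{O(1)}$ gates, with an
exponent independent of $\delta$. All their inputs are constant when
$g=0$. For small enough absolute $\delta$, their entropy cost is therefore
$O(1)$. Masking the inputs, computing $Tx^\circ$, and selecting the
appropriate answer for each row take $O(N)$ further gates.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dense}]
Choose $T$ uniformly among invertible matrices. Given $r$ erasures, the
space $V$ in the proof of Lemma~\ref{lem:dual} is a uniformly random
subspace of dimension $r$. If some $j>r+a$ is free, then $V$ contains a
nonzero vector which vanishes in the first $r+a$ positions. If some
$j\le r-a$ is forced, then $V^\perp$ contains a nonzero vector supported
on the first $r-a$ positions. In either case the expected number of such
vectors is at most $2^{-a}$. Hoeffding's inequality gives
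$\Pr[|r-Ne|>\sqrt{Na}]\le2\exp(-2a)$. The total failure probability,
averaged over $T$, is at most $2^{2-a}$, so some $T$ meets this bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
We may assume that $n$ is large, since otherwise $\code=\{0,1\}^n$
suffices. Put $\tau=n^{-3}$. Call a class and its symbols \emph{settled}
if its erasure probability is at most $\tau$ or at least $1-\tau$. We
first build a network of length $m$, for any power of two with
$n^{1/3}\le m\le n$. Let
\[
a=\lceil4\log n\rceil,\qquad\lambda=5a,\qquad
\nu_1=\lceil4\log\lambda\rceil,
\]
and let $N_0$ be the least power of two which is at least $(\log n)^5$.

\step{Sparse phase.}
Ar\i kan's kernel maps an erasure probability $z$ to $2z-z^2$ and $z^2$.
The average of $\sqrt{z(1-z)}$ is thereby multiplied by
\[
\tfrac12\Bigl(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Bigr)\le\sqrt3/2,
\]
as the left side is concave and symmetric about $1/2$ (see also
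\cite{HAU}). By Markov's inequality, an absolute number $t_0$ of layers
leaves at most a quarter of the symbols of any class with erasure
probability in $(\delta,1-\delta)$.

A \emph{pass} applies these $t_0$ layers to each unsettled class and then
splits each resulting class with a kernel of size $N_0$. We use the
kernel of Lemma~\ref{lem:sparse} if the erasure probability is at most
$\delta$, its dual if it is at least $1-\delta$, and the identity
otherwise. We have $N_02^{-N_0^{1/4}}\le\tau$. By Lemmas~\ref{lem:dual}
and~\ref{lem:sparse}, at most half of the symbols entering a pass leave
it unsettled.

Make $4\nu_1$ passes. Their predictors have total entropy cost
$\sum_iO(2^{-i}m)=O(m)$ and use $m(\log n)^{O(1)}$ gates. Their inverse
kernels use $O(m)$ gates. Each unsettled class now has size $m/P$, where
\[
P=(2^{t_0}N_0)^{4\nu_1}=2^{O((\log\log n)^2)}.
\]

\step{Dense phase.}
Put $N_i=2^{\nu_i}$ and $\nu_{i+1}=\lfloor17\nu_i/16\rfloor$ for $i\ge1$.
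At step $i$, split every unsettled class with a kernel of size $N_i$ from
Lemma~\ref{lem:dense}. Stop when the classes have size 1, using a smaller
kernel in the last step if necessary. There are $O(\log\log n)$ steps.

A kernel of size $N$ leaves at most
$2(\sqrt{Na}+a)+1\le\lambda\sqrt N$ outputs unsettled. The unsettled
fraction before step 1 is at most $N_1^{-4}$. Since
$\lambda/\sqrt{N_i}\le N_i^{-1/4}$, the fraction before step $i$ is at
most $N_i^{-4}$ by induction. Predictors and inverses cost $O(N_i^3)$
gates per unsettled symbol, so this phase uses $\sum_iO(m/N_i)=O(m)$
gates. The kernel sizes multiply to $m/P$. The number of unsettled
symbols at the end is therefore at most
\begin{equation}
\label{eq:unsettled}
m\,\lambda^{O(\log\log n)}(m/P)^{-1/2}=\sqrt m\,2^{O((\log\log n)^2)}.
\end{equation}

\step{The code.}
Let $F$ be the set of final indices with $e_j\ge1-\tau$, and define the
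two codes by \eqref{eq:codes}. Since $\sum_je_j=me$, the dimension
$m-|F|$ exceeds $(1-e)m$ by at most $m\tau$ plus \eqref{eq:unsettled}.
Except with probability $m\tau$, all of $F$ is free. This bounds the
failure probability of quantization, and by Lemma~\ref{lem:dual} it
bounds that of decoding as well.

Reconstruction takes $O(m)$ gates. The circuit for \alg{Erasure-Fill} has
entropy cost $O(m)$ and $s\le m(\log n)^{O(1)}$ wires. The same bounds
hold for the encoder and decoder of the dual code, because dualizing
exchanges the two uses of the sparse kernel and preserves all kernel
sizes.

\step{Sharing the idle gates.}
Choose a power of two $M=(\log n)^{O(1)}$, independent of $m$, for which
$sM^{-c}\le m$ and the error bound in Theorem~\ref{th:entropy} is at most
$n^{-3}$. Then $M$ segments of length $m$ can be quantized with $O(Mm)$
gates. They can also be decoded with $O(Mm)$ gates, since a uniformly
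random message makes the received segments independent and identically
distributed.

Write $\lfloor n/M\rfloor$ as a sum of distinct powers of two, and use
$M$ segments for each term $m\ge n^{1/3}$. At most $3Mn^{1/3}$ positions
are left over. On these, let $\code$ be unrestricted and $\code^\perp$ be
zero. There are at most $M\log n$ segments, so \eqref{eq:unsettled} gives
the stated dimension. Each of the four circuits has $O(n)$ gates. Each
failure probability is at most $n\tau+n^{-3}\log n\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:second}]
Again we may assume that $n$ is large. Use the preceding construction
with one change. In a segment of length $m$, let $N$ be the largest power
of two not exceeding $m^{1/8}$, and stop the dense phase when the
unsettled classes have size $N$. By the calculation in
\eqref{eq:unsettled}, the unsettled fraction is at most $m^{-7/16+o(1)}$,
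and there are at most $m^{7/16+o(1)}$ unsettled classes. Apply one last
kernel of size $N$ from Lemma~\ref{lem:dense} to each of them. This costs
at most $m\cdot m^{-7/16+o(1)}N^3=o(m)$ gates. As before,
Theorem~\ref{th:entropy} runs \alg{Erasure-Fill} on all segments with
$O(n)$ gates.

The quantizer writes the leftover positions and the outputs in previously
settled classes with erasure probability at most $\tau$. It omits the
other previously settled classes, which are reconstructed as zero. From
the output of each last kernel it deletes the leading zeros. It writes
the lengths of the remaining strings in fields of fixed size, followed by
their concatenation. The whole description is padded or truncated to $k$
bits. The last kernels have at most $n^{9/16+o(1)}$ outputs in total. A
binary tree of barrel shifters concatenates or separates their strings
with a polylogarithmic overhead, and hence with $o(n)$ gates.

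Except with probability $2n\tau+n^{-3}\log n\le1/n$, three things hold.
The simulation is correct, every previously settled index has its more
likely status, and every last kernel satisfies the conclusion of
Lemma~\ref{lem:dense}. A last kernel with $r$ erasures then has at least
$r-a$ leading zeros and exactly $N-r$ forced outputs. Its string is thus
at most $a$ bits longer than its number of forced outputs. The number of
forced indices in a segment equals its number of unerased symbols. The
description therefore has length at most
\[
U+n^{7/16+o(1)}\le U+Cn^{0.44},
\]
and reconstruction succeeds whenever this is at most $k$.

For the converse, fix the erasure pattern. Each of the at most $2^k$
reconstructions matches the unerased symbols with probability $2^{-U}$.
If $U>k+\log n$, the probability that any of them matches is less than
$1/n$.
\end{proof}

\end{document}
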